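# Extending Incentives to Invite from Forests to Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone cooperative games in which players enter by invitation. The value created should be shared so that nobody gains by withholding an invitation, a property called diffusion incentive compatibility (DIC). Zhang and Zhao proved that the weighted permission Shapley value with depth-dependent weights is DIC on forests. They stated the same for directed acyclic graphs when the weights are non-decreasing. We show that the latter statement holds only if all positive depths have equal weight, and we prove a more general result with new mechanisms. Every DIC forest rule that is efficient, non-negative, additive, coalitionally monotone, anonymous and unaffected by null leaves extends to an efficient and DIC mechanism on all directed networks. Under these axioms, the DIC forest rules are exactly the random-order permission values. For arbitrary positive depth weights, a second extension also preserves structural fairness for indispensable inviters.

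## 1 Introduction

Many collaborations begin with a few people and grow through personal contacts. A newcomer may add value, but she may also duplicate the work of her inviter and take part of the inviter's reward. The sharing rule therefore affects how large the coalition becomes. The winners of the DARPA red balloon challenge dealt with this by paying geometrically decreasing rewards up each successful invitation chain [9].

Zhang and Zhao [16] formulated the problem for all monotone cooperative games. Their *weighted permission Shapley value* combines permission structures [3] with weighted Shapley values [5], giving weight $f(d)$ to a player at depth $d$. On forests it is efficient and diffusion incentive compatible (DIC) for every positive $f$, and it includes the DARPA scheme. Their most general result [16, Theorem 5.7] asserts both properties on directed acyclic graphs (DAGs) for non-decreasing $f$. Characterizing DIC is left open in [16] and [17].

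Outside forests, an invitation can change the depth of someone who would have joined anyway. This changes the competition faced by the inviter, and it makes the stated DAG theorem false. Our remedy is to build the coalition in steps and to read a player's invitations only after she has entered. We obtain the following results.

- **An extension theorem.** Call a forest rule *regular* if it is efficient, non-negative, additive, coalitionally monotone, anonymous and unaffected by null leaves. Every regular DIC forest rule extends to an efficient and DIC mechanism on all directed networks, under arbitrary monotone permission conditions (Theorem 5.2). This covers every positive $f$, monotone or not, and networks with cycles.
- **The exact range of the earlier mechanism.** It is DIC on all DAGs if and only if $f(1)=f(2)=\cdots$. Choosing other weights on non-forest graphs does not help (Theorem 3.2).
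- **Characterizations.** A regular forest rule is DIC exactly when it is a random-order permission value (Theorem 4.5). Under the first four axioms, we also give a necessary and sufficient condition for DIC on arbitrary networks (Theorem 4.3).
- **Fairness beyond forests.** For every positive $f$, an explicit DIC extension pays each indispensable inviter at least $\min_d f(d)/f(d+1)$ times the reward of her invitee. No extension has a better constant (Theorem 6.3).

For weights that do not depend on the reports, the incentive to keep links goes back to Myerson [7] and van den Brink [1]. The layered Shapley value [14] is a particular invitation rule for networks, and [15] studies single-answer queries. Our proofs adapt Weber's flow argument for random-order values [12] and use Strassen's theorem [10]. The two constructions borrow the tree of simple paths [4], Owen's arrival-time description of weighted values [8], and random thresholds from models of influence [6].

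Section 2 sets up the model, and Section 3 examines the earlier mechanism. Section 4 gives the characterizations. Section 5 proves the extension theorem, and Section 6 treats fairness.

## 2 The Model

Let $N$ be a set of $n$ players with a non-empty initial set $\mathcal I$. Player $i$ reports the set $\theta_i\subseteq N\setminus(\mathcal I\cup\{i\})$ of players she invites, which may be any subset of her true neighbours. A profile $\theta$ is thus a directed graph, possibly with cycles. We write $\theta'\le_i\theta$ if $\theta'_i\subseteq\theta_i$ and all other reports agree. We abbreviate $S\cup\{i\}$ to $S+i$.

A *game* is a monotone function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Player $k$ is *null* if $v(S+k)=v(S)$ for all $S$. The game $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere, and $u_k=u_{\{k\}}$.

Each $k\notin\mathcal I$ has a known monotone Boolean function $\psi_k$ on sets of inviters, with $\psi_k(\emptyset)=0$. A set $S$ *permits* $k$ if $k\in\mathcal I$ or
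$$\psi_k(\{i\in S: k\in\theta_i\})=1 .$$
This is the mixed approach of [16], with a withheld invitation read as a false variable. Permissions are *disjunctive* if any one inviter suffices.

Define $\alpha(S)$ by starting from $\emptyset$ and repeatedly adding members of $S$ that the current set permits. Call $S$ *autonomous* if $\alpha(S)=S$. The participants are $J=J(\theta)=\alpha(N)$, and the *projected game* is $v^\theta(S)=v(\alpha(S))$. On a DAG, $\alpha(S)$ is the largest autonomous part used in [16]. With disjunctive permissions, $J$ is the set reachable from $\mathcal I$.

Several later sets are also *closures*: we add eligible elements until none remain, and an eligible element stays eligible as the set grows. A closure does not depend on the order of additions, and it grows when eligibility is relaxed.

We say that $\theta$ *forms a forest* if every non-initial participant has exactly one inviter in $J$. Then $\alpha(S)$ consists of the members of $S\cap J$ whose ancestors all lie in $S$.

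**Definition 2.1.** A *mechanism* assigns rewards $\phi_i(\theta,v)$, equal to zero outside $J(\theta)$. It is *efficient* if they sum to $v(J(\theta))$. It is *DIC* if $\phi_i(\theta,v)\ge\phi_i(\theta',v)$ for all $i$, all $v$ and all $\theta'\le_i\theta$.

Our mechanisms are described by random draws. The rewards $\phi_i$ are the expected payments.

**Definition 2.2.** An inviter $i$ of a participant $j$ is *indispensable* if $j\notin\alpha(N\setminus\{i\})$. A mechanism has *$\gamma$-structural fairness for indispensable inviters* if $\phi_i\ge\gamma\phi_j$ for every such pair, in every profile and game.

On forests this is the structural fairness of [16]. On DAGs, requiring it for every edge would exclude even the unweighted permission Shapley value. For example, with edges $1\to3$ and $1\to2\to3$, disjunctive permissions and $v=u_3$, that value pays $0$ to player 2 and $1/2$ to player 3.

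For an order $R$, let $C_i(w,R)=w(S+i)-w(S)$, where $S$ is the set of predecessors of $i$.

**Definition 2.3.** A *random-order permission value* has the form $\phi_i(\theta,v)=\mathbb E\,C_i(v^\theta,R)$. Here $R$ is a random order of $J$ whose law may depend on $\theta$ but not on $v$.

Given positive weights $\omega$, order the players by independent arrival times in $[0,1]$ with distribution functions $t^{\omega_i}$. This gives the weighted Shapley value of $v^\theta$ [5, 8], that is, the weighted permission Shapley value. A member $i$ of $T$ arrives last in $T$ with probability $\omega_i/\omega(T)$, where $\omega(T)=\sum_{k\in T}\omega_k$. The mechanism of [16] takes $\omega_i=f(d_i)$, where $d_i$ is the reported distance from $\mathcal I$ to $i$.

## 3 Depth Weights Fail on DAGs

**Example 3.1.** Take $\mathcal I=\{1\}$, disjunctive permissions, and the edges
$$1\to2\to6,\qquad 1\to3\to4\to5\to6,\qquad 2\to5 .$$
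Player 6 holds the answer to a query, so $v=u_6$. Whether or not 2 invites 5,
$$v^\theta=u_{\{1,2,6\}}+u_{\{1,3,4,5,6\}}-u_N .$$
Use the DARPA weights of [16], namely $f(0)=1$ and $f(d)=2^{d-1}$ for $d\ge1$. Player 2 receives $1/4-1/(7+\omega_5)$. If she invites 5, then $\omega_5=2$ and she receives $5/36$. If she does not, then $\omega_5=4$ and she receives $7/44>5/36$.

This contradicts [16, Theorem 5.7]. The proof there treats an earlier position of the invitee as favourable to the inviter, which fails when the invitee also serves a competing route. The forest results of [16] are unaffected. The next theorem gives the full extent of the failure.

**Theorem 3.2.** For a positive function $f$ on $\{0,1,2,\dots\}$, the following are equivalent.

(a) $f(1)=f(2)=\cdots$.

(b) The weighted permission Shapley value with weights $f(d_i)$ is DIC on all DAGs.

(c) Some assignment of positive weights $\omega(\theta)$, independent of $v$ and equal to $f(d_i)$ on forests, makes the weighted permission Shapley value DIC on all DAGs.

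*Proof.* (a)⇒(b). The weights do not depend on the reports, so we may use one random order of $N$ for all profiles. For $i\notin S$, the set $\alpha(S)$ does not depend on $\theta_i$, while $\alpha(S+i)$ grows with $\theta_i$. Hence every marginal contribution of $i$ is non-decreasing in $\theta_i$.

(b)⇒(c) is immediate.

(c)⇒(a). Let $K$ and $T$ be disjoint non-empty autonomous sets with $i\in K$. In the games
$$u_{K\cup T}\qquad\text{and}\qquad \max(u_K,u_T)=u_K+u_T-u_{K\cup T},$$
player $i$ receives $x=\omega_i/\omega(K\cup T)$ and $\omega_i/\omega(K)-x$, respectively. Suppose that she withdraws an invitation, that $K$ and $T$ stay autonomous, and that $\omega_i/\omega(K)$ is unchanged. Then DIC in both games forces $x$ to be unchanged.

Fix $e\ge2$. Take initial players $s$ and $p_0$, disjunctive permissions, a path $p_0\to\dots\to p_e$ and an edge $s\to p_e$. Scale the weights of this graph so that $\omega_s=f(0)$.

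If $s$ withdraws her invitation, we get a forest in which $p_l$ has weight $f(l)$. Apply the observation with $K=\{s\}$ and $T=\{p_0,\dots,p_l\}$ for $l=0,\dots,e$. It shows that $\omega_{p_l}=f(l)$ in the full graph too.

If instead $p_{e-1}$ withdraws her invitation, we get a forest in which $p_e$ has weight $f(1)$ and all other weights are unchanged. Apply the observation with $i=p_{e-1}$, $K=\{p_0,\dots,p_{e-1}\}$ and $T=\{s,p_e\}$. It gives $f(e)=f(1)$. ∎

## 4 Characterizing Diffusion Incentives

### 4.1 Schedules on Arbitrary Networks

**Definition 4.1.** A mechanism is *standard* if it is efficient, non-negative, additive in $v$, and *coalitionally monotone*. The last condition means that raising the worth of a single coalition never lowers a member's reward and never raises a non-member's reward.

This is a two-sided form of Young's axiom [13]. Every random-order permission value is standard, because for $i\notin S$ the set $\alpha(S+i)$ either equals $\alpha(S)$ or contains $i$.

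A *schedule* of $J$ is a sequence $\emptyset=A_0\subsetneq\dots\subsetneq A_m=J$ in which each step $(A,B)=(A_{r-1},A_r)$ has a *leader* in $B\setminus A$. The leader is paid $v(B)-v(A)$. A player leads at most one step and is paid nothing if she leads none.

We use the finite case of Strassen's theorem [10]. Let $\mu,\nu$ be measures of equal mass on a finite partially ordered set, with $\mu(\mathcal U)\le\nu(\mathcal U)$ for every upward closed $\mathcal U$. Then some measure on pairs $X\le Y$ has first marginal $\mu$ and second marginal $\nu$. We call it an *upward coupling* of $\mu$ to $\nu$.

**Lemma 4.2.** At each profile, the rewards of a standard mechanism are the expected payments of a random schedule whose law does not depend on $v$.

*Proof.* The map $\lambda\mapsto\phi_i(\lambda v)$ is additive and non-negative on $\lambda\ge0$, hence linear. The cone of games has non-empty interior, so
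$$\phi_i(v)=\sum_S c_i(S)v(S)$$
for unique coefficients with $\sum_S c_i(S)=0$. The last equation defines $c_i(\emptyset)$.

Perturbing the game $v(S)=|S|$ shows that $c_i(S)\ge0$ if $i\in S$, and $c_i(S)\le0$ if $i\notin S\ne\emptyset$. Non-negativity in the game equal to $1$ on all non-empty sets gives $c_i(\emptyset)\le0$. Thus $c_i=a_i-b_i$, where $a_i$ is a measure on sets containing $i$ and $b_i$ is a measure of equal mass on sets without $i$.

The indicator of an upward closed family $\mathcal U\ne2^N$ is a game, so $a_i(\mathcal U)\ge b_i(\mathcal U)$. Choose any upward coupling $q_i$ of $b_i$ to $a_i$. Place flow $q_i(A,B)$ on an arc from $A$ to $B$ labelled $i$, noting that $i\in B\setminus A$.

By efficiency, the net inflow $\sum_i c_i(S)$ is $1$ at $J$, $-1$ at $\emptyset$ and $0$ elsewhere. This acyclic unit flow decomposes into a probability distribution on labelled paths from $\emptyset$ to $J$. These paths are schedules, and $i$ leads $(A,B)$ with probability $q_i(A,B)$. Her expected payment is therefore $\phi_i(v)$. ∎

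The next result says that DIC holds exactly when inviting more players can be viewed as widening the inviter's step.

**Theorem 4.3.** A standard mechanism is DIC if and only if, for all $i$ and $\theta'\le_i\theta$, it can be represented at $\theta$ and $\theta'$ by jointly distributed schedules with the following property. Whenever $i$ leads $(A',B')$ at $\theta'$, she leads a step $(A,B)$ at $\theta$ with $A\subseteq A'$ and $B'\subseteq B$.

*Proof.* "⇐": Monotonicity gives $v(B)-v(A)\ge v(B')-v(A')$, and all payments are non-negative.

"⇒": Let $a,b$ and $a',b'$ be the measures of player $i$ at the two profiles. Let $q'$ be an upward coupling of $b'$ to $a'$. DIC for indicator games gives $(a'+b)(\mathcal U)\le(a+b')(\mathcal U)$, so there is an upward coupling $\pi$ of $a'+b$ to $a+b'$.

Write $\pi=\pi_0+\pi_1+\pi_2$ according to whether $i$ lies in neither, one or both sets of a pair. The second marginal of $\pi_0$ is $b'$, and the first marginal of $\pi_2$ is $a'$. For $(A',B')$ in the support of $q'$, put
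$$\rho(A,A',B',B)=\frac{\pi_0(A,A')}{b'(A')}\;q'(A',B')\;\frac{\pi_2(B',B)}{a'(B')} .$$
The $(A',B')$-marginal of $\rho$ is $q'$. Its $(A,B)$-marginal plus $\pi_1$ is an upward coupling $q$ of $b$ to $a$.

Use $q$ and $q'$ in the proof of Lemma 4.2. Couple the two steps of $i$ by $\rho$, and match the remaining probability at $\theta$ with the event that $i$ does not lead at $\theta'$. Then draw each schedule conditionally on that outcome. ∎

### 4.2 The Only Regular Solutions in a Forest

A *forest rule* $\Phi$ assigns rewards $\Phi_i(F,v)$ for every finite rooted forest $F$ and every game on its vertices. The roots are the initial players, and $v^F$ denotes the projected game. Here DIC means that no player gains by deleting some of her children together with their subtrees.

**Definition 4.4.** A forest rule is *regular* if it is standard on every forest and satisfies two further conditions.

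- *Anonymity:* rewards are invariant under isomorphisms of $(F,v)$.
- *Consistency:* deleting a null player who has no children leaves all other rewards unchanged.

Consistency is the null-player-out axiom of [2], restricted to leaves.

For a large family of examples, give the vertices independent arrival times whose continuous laws depend only on depth, and pay marginal contributions in $v^F$. Such a rule is standard and anonymous. It is consistent because a null leaf is null in $v^F$ and her deletion changes no other depth. Distribution functions $t^{f(d)}$ give the rule of [16]. Uniform laws on $[d,d+1]$ give the layered Shapley value [14]. Mixtures of regular rules are also regular.

Call a schedule *admissible* if all its sets are autonomous and, in each step $(A,B)$, the set $A$ permits no member of $B\setminus A$ except the leader. List the players step by step, with each leader last in her step. The autonomous part of the prefix stays equal to $A$ until the leader is listed, when it becomes $B$. Thus, on any network,

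$$\text{an admissible schedule pays the marginal contributions in } v^\theta \text{ along an order.}\tag{1}$$

**Theorem 4.5.** A regular forest rule is DIC if and only if it is a random-order permission value on every forest.

*Proof.* "⇐": Suppose that $i$ removes a set $X$ of descendants by withholding invitations. Put $w(S)=v(S\setminus X)$. By consistency, her new reward is $\Phi_i(F,w)$. If $i\notin S$, then $\alpha(S)\cap X=\emptyset$, so $w^F(S)=v^F(S)$. Also $w^F(S+i)\le v^F(S+i)$. Hence $C_i(w^F,R)\le C_i(v^F,R)$ for every $R$.

"⇒": Represent $\Phi(F,\cdot)$ by a random schedule. By (1), it suffices to show that the schedule is almost surely admissible.

(i) *Everyone entering in a step belongs to the leader's subtree.* Let $k$ be outside the subtree of $i$. The probability that $i$ leads the step in which $k$ enters is $\Phi_i(F,u_k)$. The whole subtree of $i$ is null in $u_k$ and can be deleted leaf by leaf. Consistency and efficiency give $\Phi_i(F,u_k)=0$.

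(ii) *No descendant of a leader enters before her.* Let $k$ be a proper descendant of $i$, and let $F'$ be $F$ without the proper descendants of $i$. DIC and consistency give
$$
\begin{aligned}
\Pr[i\text{ leads a step }(A,B)\text{ with }k\notin A]&=\Phi_i(F,\max(u_i,u_k))\\
&\ge\Phi_i(F',u_i)=\Phi_i(F,u_i)=\Pr[i\text{ leads}].
\end{aligned}
$$

(iii) Suppose that $k$ enters in an earlier step than her parent $p$. By (i), the leader of the step of $p$ is an ancestor of $k$, which contradicts (ii). So every set of the schedule is autonomous. In a step $(A,B)$ led by $i$, the parent of any other entrant lies in the subtree of $i$ by (i). That subtree is disjoint from $A$ by (ii), so $A$ does not permit this entrant. ∎

The axioms do not mention the projected game. For regular rules, its use is forced by the incentive to invite.

## 5 From Forests to General Networks

Fix a regular DIC forest rule $\Phi$. A *chain* is a sequence $(i_0,\dots,i_d)$ of distinct players in which $i_0$, and no other entry, is initial. Its *owner* is $i_d$. The chains form a finite forest $\mathcal T$, where the parent of a chain is obtained by deleting its last entry. This forest contains every conceivable invitation route and does not depend on the reports.

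By Theorem 4.5, there is a random order $R$ of the chains with
$$\Phi_Q(\mathcal T,w)=\mathbb E\,C_Q(w^{\mathcal T},R)\tag{2}$$
for every chain $Q$ and every game $w$ on $\mathcal T$.

A player owns many chains, and these may compete with one another. The mechanism therefore lets her be paid only at the moment she enters. It maintains a set of *accepted* chains, initially empty. A player is *active* if she owns an accepted chain. A chain is *live* if it is a root, or if its parent is accepted and its last edge is reported.

**Definition 5.1 (unfolding mechanism).** Draw $R$ and release the chains in that order. When a chain $Q$ with owner $i$ is released, let $A$ be the active set. If $Q$ is live, $i\notin A$ and $A$ permits $i$, then $i$ leads the following step.

1. Accept $Q$.
2. While possible, accept a further released live chain whose owner is permitted by the current active set but not by $A$.
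3. Pay $v(B)-v(A)$ to $i$, where $B$ is the resulting active set.

Otherwise proceed to the next release.

Rule 2 is a closure, so its result is well defined. Only reports of active players are ever read.

**Theorem 5.2 (main theorem).** Let $\Phi$ be a regular DIC forest rule. For any player set, initial set and monotone permission functions, the unfolding mechanism has the following properties on all directed networks.

(i) It is efficient for every draw, and it is a random-order permission value.

(ii) It is DIC for every draw.

(iii) Its expected payments equal $\Phi$ whenever the reports form a forest.

*Proof.* (i) A player becomes active only when the active set permits her, so that set is always autonomous. Every entry of an accepted chain is active, because chains are accepted after their parents.

We show that the final active set contains every player it permits, and therefore equals $J$. An initial player leads when her root chain is released. Now let $k\notin\mathcal I$ be permitted by the final set. There is a step $(A,B)$ such that $B$ permits $k$ and $A$ does not. If $k\in B$, we are done.

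Otherwise, some $p\in B$ invites $k$ and owns an accepted chain. That chain does not contain $k$, so appending $k$ gives a live chain $Q$. If $Q$ had been released, rule 2 would have accepted it. Hence $Q$ is released later, and at that moment $k$ is either already active or leads a step.

The steps thus form a schedule of $J$, and the payments sum to $v(J)$. Rule 2 makes the schedule admissible. It does not depend on $v$, so (1) completes this part.

(ii) Fix $R$ and $\theta'\le_i\theta$. The report of $i$ is not read before she becomes active. We can therefore run the mechanism identically at both profiles until that moment, including the order of acceptances within rule 2.

If $i$ never becomes active, or does so in another player's step, she is paid zero at both profiles. Otherwise she leads at the same release, with the same accepted chains and the same set $A$.

Since $i\notin A$, the condition "not permitted by $A$" is the same at both profiles. The conditions "live" and "permitted by the current active set" can only become easier when $\theta_i$ or the accepted set grows. Thus the closures satisfy $B'\subseteq B$, and
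$$v(B)-v(A)\ge v(B')-v(A).$$

(iii) Suppose that $\theta$ forms a forest $F$. For $k\in J$, let $Q_k$ be her path in $F$. These chains form a copy of $F$ in $\mathcal T$ that is closed under taking parents. An accepted chain follows reported edges within $J$, so only chains $Q_k$ can be accepted.

Let $S$ be the set of $k\in J$ for which $Q_k$ has been released. We claim that the active set between releases is $\alpha(S)$. Releases of other chains change neither set, so consider the release of $Q_i$.

- If $i$ has an inactive parent, nothing happens, and $\alpha(S+i)=\alpha(S)$.
- Otherwise $i$ leads. Rule 2 activates exactly the descendants of $i$ whose path from $i$ lies in $S+i$. The new active set is $\alpha(S+i)$.

This proves the claim by induction.

Define a game on $\mathcal T$ by $w(\mathcal X)=v(\{k\in J:Q_k\in\mathcal X\})$. By the claim, $i\in J$ is paid $C_{Q_i}(w^{\mathcal T},R)$. By (2), her expected payment is $\Phi_{Q_i}(\mathcal T,w)$. The chains outside the copy of $F$ are null in $w$ and can be deleted leaf by leaf. Consistency and anonymity give $\Phi_{Q_i}(\mathcal T,w)=\Phi_i(F,v)$. ∎

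DIC on forests is clearly necessary for a DIC extension. So for a regular forest rule, three properties coincide: being DIC, being a random-order permission value, and having efficient DIC extensions to all networks.

In particular, the forest rule of [16] extends for every positive $f$. The extension still pays expected marginal contributions in the projected game. Only the law of the order changes.

## 6 Using Adaptive Weights to Keep Structural Fairness

The forest $\mathcal T$ is very large, and Theorem 5.2 says nothing about fairness. For depth weights there is a more direct construction. Fix any positive $f$.

For $k\notin S$, let $\omega_k(S)$ be the minimum of $f(d)$ over the chains $(i_0,\dots,i_d)$ that follow reported edges, end at $k$, and have all other entries in $S$. Set $\omega_k(S)=\infty$ if there is no such chain or if $S$ does not permit $k$. Three properties follow from the definition.

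- **(W1)** $\omega_k(S)$ is non-increasing in $S$ and in every report.
- **(W2)** It depends only on the reports of members of $S$.
- **(W3)** It is finite if $S$ is autonomous and permits $k$.

Draw independent uniform variables $U_k\in(0,1)$. At time $t\in[0,1]$, player $k$ is *ready for $S$* if $\omega_k(S)<\infty$ and $U_k\le t^{\omega_k(S)}$. Let $A_t$ be the closure of $\emptyset$ under adding ready players. It is well defined by (W1) and grows with $t$. We have $A_0=\emptyset$, and $A_1=J$ by (W3).

Call the numbers $U_k^{1/f(d)}$, for $0\le d<n$, the *alarms* of $k$. We discard the null event that two players share an alarm. This event does not depend on the reports.

The set $A_t$ changes only at alarms. Write $A_{t-}$ for its value just before $t$. If it changes at $t$, some player outside $A_{t-}$ is ready for $A_{t-}$ at time $t$ but not earlier. Then $t$ is one of her alarms, so she is unique.

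**Definition 6.1 (cascade value).** At each change of $A_t$, let the owner of the alarm $t$ lead the step $(A_{t-},A_t)$. The *cascade value* is the expected payment of this schedule.

**Theorem 6.2.** For every positive $f$ and all monotone permission functions, the cascade schedule is efficient and DIC for every retained draw, on all directed networks. The cascade value equals the weighted permission Shapley value with weights $f(d_i)$ on forests. If $f(1)=f(2)=\cdots$, the two agree on every network.

*Proof.* (i) The steps form a schedule of $J$, which gives efficiency.

(ii) Let $A_t^{-i}$ be the closure at time $t$ when $i$ is barred from entering. It does not depend on $U_i$, and by (W2) it does not depend on $\theta_i$. Postponing the addition of $i$ as long as possible shows that
$$i\in A_t\iff i\text{ is ready for }A_t^{-i},\qquad\quad i\notin A_t\implies A_t=A_t^{-i}.\tag{3}$$
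Hence her report affects neither whether she enters, nor her entry time $\tau$, nor the set $A_{\tau-}$. She leads exactly when $\tau$ is one of her alarms, which is also unaffected. By (W1), $A_\tau$ grows with her report. So her payment is non-decreasing in her report.

(iii) In both cases of the statement, $\omega_k(S)=f(d_k)$ whenever $S$ is autonomous and permits $k$. Therefore
$$A_t=\alpha(\{k\in J:U_k^{1/f(d_k)}\le t\}).$$
The times $U_k^{1/f(d_k)}$ are independent with distribution functions $t^{f(d_k)}$. Each player is paid her marginal contribution to $v^\theta$ in the order of these times. ∎

**Theorem 6.3.** Let $n\ge2$ and $\gamma=\min_{0\le d\le n-2}f(d)/f(d+1)$. The cascade value has $\gamma$-structural fairness for indispensable inviters on all directed networks. No extension of the forest rule with weights $f$ guarantees a larger constant on all networks with $n$ players.

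*Proof.* Let $A_t^{+i}$ be the closure of $A_t^{-i}+i$ at time $t$. With $\omega=\omega_i(A_t^{-i})$, put
$$g_i(t)=\omega\, t^{\omega-1}\big[v(A_t^{+i})-v(A_t^{-i})\big],$$
and put $g_i(t)=0$ if $\omega=\infty$.

Condition on all variables except $U_i$. The other players' alarms divide $(0,1)$ into open intervals, on each of which $A_t^{-i}$ is constant. By (3), the entry time of $i$ has density $\omega t^{\omega-1}$ on such an interval, or zero if $\omega=\infty$. She leads exactly when she enters inside one of these intervals, and her step is then $(A_t^{-i},A_t^{+i})$. Thus
$$\phi_i=\int_0^1\mathbb E\,g_i(t)\,dt.\tag{4}$$

Let $i$ be an indispensable inviter of $j$. Fix $t\in(0,1)$ and all variables except $U_i$ and $U_j$. We show that $\mathbb E g_i(t)\ge\gamma\,\mathbb E g_j(t)$ under this conditioning. Define three closures at time $t$:

- $X$ is the closure of $\emptyset$ with $i$ and $j$ barred;
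- $Y$ is the closure of $X+i$ with $j$ barred;
- $Z$ is the closure of $Y+j$.

None of them depends on $U_i$ or $U_j$. By indispensability, $X$ does not permit $j$, so $A_t^{-i}=X$.

Put $x=\omega_i(X)$ and $y=\omega_j(Y)$. If either is infinite, then $g_j(t)=0$ and there is nothing to prove. Otherwise $A_t^{-j}=Y$ with probability $t^x$. In the remaining case $A_t^{-j}=X$ and $g_j(t)=0$. Also $A_t^{+i}=Z$ with probability $t^y$. Hence
$$\mathbb E g_j(t)=y\,t^{x+y-1}[v(Z)-v(Y)],\qquad \mathbb E g_i(t)\ge x\,t^{x+y-1}[v(Z)-v(X)].$$

Take a chain to $i$ that attains $x=f(d)$. Appending $j$ gives a chain considered in $\omega_j(Y)$, so $y\le f(d+1)$ and $x\ge\gamma y$. Since $v(X)\le v(Y)$, the required inequality follows. By (4), $\phi_i\ge\gamma\phi_j$.

For optimality, take a path on $n$ players and $v=u_k$, where $k$ is the last player. The forest rule pays in proportion to $f(0),\dots,f(n-1)$, so the ratio $\gamma$ is attained. ∎

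In Example 3.1, formula (4) gives player 2
$$\int_0^1 t\,(t^2-t^{15})\,dt=\frac{13}{68},$$
whether or not she invites player 5. The profitable deviation has disappeared.

One draw uses at most $n$ evaluations of $v$ and $n^2$ closures. The weights $\omega_k(S)$ can be found by breadth-first search if $f$ is non-decreasing. On a DAG they can be found for any $f$ by dynamic programming over path lengths. In these cases a draw takes polynomial time, counting operations on real numbers and evaluations of $v$ and $\psi_k$ as unit steps. Efficiency and DIC hold exactly for that single draw, while fairness holds in expectation.

Unlike the unfolding mechanism, the cascade value can reward a shortcut provided by a player who is null in the projected game. This happens to player 2 in Example 3.1 when $v=u_{\{1,3,4,5,6\}}$, because her entry lowers the weight of player 6.

## 7 Conclusion

Weights read from the whole reported graph cannot carry general depth-dependent rewards from forests to DAGs while preserving DIC. Reading each report only after its author has entered removes the obstacle. Every regular DIC forest rule then extends to all directed networks, and for depth weights the fairness constant can be kept for indispensable inviters. In particular, the DARPA scheme has an efficient DIC extension to all networks and all monotone games.

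Our characterizations assume additivity and coalitional monotonicity, so the question in [16] remains open without these axioms. We also do not know whether the forest rules have DIC extensions that are structurally fair on every edge, or whether every regular rule has an extension that keeps its fairness constant for indispensable inviters. Shapley-based referral rewards on trees [11] are a natural setting in which to study these questions.
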